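# On the Price of Convergence in Set-Based Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Set-based multiobjective search improves a population of $m$ solutions, $k$ at a time, according to a preorder that strictly refines Pareto dominance. For $k<m$, the hypervolume order has local optima. This paper asks what the best refinement can guarantee over all finite problems and initial populations. For every monotone submodular indicator, it constructs a total refinement in which every local optimum is global and attains the fraction $\rho(m,k)=1-(1-k/m)^{\lfloor m/k\rfloor}(1-(m\bmod k)/m)$ of the optimal value. For the hypervolume with a reference set and unrestricted dimension, no refinement guarantees more, even if extra solutions may be stored. With a single reference point, the bound is tight up to $2/\sqrt m$. For the epsilon indicator in unrestricted dimension, the population size needed to match the best $m$ solutions is determined asymptotically as the reference set grows. Finally, for $n\ge2$ objectives and sufficiently small $\varepsilon\le1/n$, making all local optima $(1-\varepsilon)$-optimal in hypervolume (single reference point) for every population size takes $(1/\varepsilon)^{\Theta(n)}$ offspring.**

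***Index Terms*— Archiving, convergence, hypervolume indicator, local search, multiobjective optimization, set preference relations.**

## I. Introduction

AN ELITIST MULTIOBJECTIVE OPTIMIZER can be viewed as a hill climber whose search points are sets. Zitzler, Thiele, and Bader [19] turned this view into a theory. The goal of the search is a preorder on populations of size $m$, and this preorder should refine Pareto dominance. They proved that their hill climber SPAM, with exhaustive mutation of $k$ solutions per step, converges if the preorder is *$k$-greedy*. This means that an optimal population can be reached from any start without deterioration. Every preorder is $m$-greedy, but then a step may have to guess a whole population. The hypervolume and epsilon indicators are not 1-greedy, and the range $1<k<m$ was left open.

Since the theory allows any refinement to guide the search, three questions arise: 1) whether some refinement converges with few offspring and still has good optimal sets; 2) how much quality must be given up, whichever refinement is chosen; and 3) whether this loss is governed by the population size, the number of offspring, or the number of objectives.

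Later studies have mostly analyzed particular orders. Bringmann and Friedrich [5] showed that algorithms which never decrease the hypervolume can miss its maximum for every $k<m$, and that they can secure half of it. Ulrich and Thiele [17] improved the guarantee, to $m/(2m-k)$ when $k$ divides $m$, and showed that these algorithms can lose a fraction of order $1/k$. Several archivers converge to stable subsets of the Pareto front [11]–[13], but that property alone does not compare their indicator value with the optimum. In combinatorial optimization, Filmus and Ward [8] designed an auxiliary potential whose local optima are $(1-1/e)$-approximate for monotone submodular functions. These local optima need not be global. Gupta, Lee, and Li [9] proved lower bounds for a parametrized class of potentials for set covering.

The present paper takes the optimum over *all* refinements, with no assumption of continuity or computability. Problems are finite, and guarantees refer to the worst initial population. Let

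$$\rho(m,k)=1-\Big(1-\frac km\Big)^{\lfloor m/k\rfloor}\Big(1-\frac{m\bmod k}{m}\Big).$$

The paper:

1) turns every monotone submodular indicator into a $k$-greedy total refinement with approximation ratio $\rho(m,k)$. With one uniformly sampled offspring per step, an optimal set of this refinement on a problem $X$ is found in at most $2m|X|$ expected steps;
2) proves that no refinement has a better ratio for the hypervolume as defined in [19], with a reference set, if the number of objectives may grow. With a single reference point, the same holds up to $2/\sqrt m$;
3) shows that, for fixed $k<m$ and unrestricted dimension, matching the best $m$ solutions in the epsilon indicator with $N\to\infty$ reference points takes a population of size $(1+o(1))\,k\ln N/\ln\frac{m}{m-k}$; and
4) shows that, for $n\ge2$ objectives, a single reference point, and small $\varepsilon\le1/n$, a hypervolume ratio of $1-\varepsilon$ at all local optima and all population sizes takes $(1/\varepsilon)^{\Theta(n)}$ offspring.

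For example, the guarantee of [5], [17] rises from about $1/2$ to $1-1/e$ for $k=1$, and from $2/3$ to $3/4$ for $k=m/2$, while nonglobal local optima disappear. The number $\rho(m,k)$ is the classical ratio of the greedy heuristic that adds $k$ elements at a time [15]. What is new is that a Pareto-compliant hill climber can converge to this ratio and that none can guarantee more.

Section II fixes the terminology. Section III constructs the convergent relations, and Section IV proves the matching limits. Section V treats a fixed number of objectives, with proofs in the Appendix.

## II. Set Preference Relations and Their Stable Sets

### A. Basic Terms

All $n$ objectives are maximized, and solutions are identified with their objective vectors. The objective space $\mathcal Z$ is $\mathbb R^n$, or $(0,\infty)^n$ when the hypervolume is measured from the origin. A *problem* is a nonempty finite set $X\subset\mathcal Z$. Vectors are compared coordinatewise, $[m]=\{1,\dots,m\}$, and

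$$\downarrow\!A=\{z\in\mathcal Z: z\le a\text{ for some }a\in A\}.$$

Weak Pareto dominance $A\succcurlyeq_{\rm par}B$ means $B\subseteq{\downarrow\!A}$. For any preorder $\succcurlyeq$, the strict part is written $\succ$. Let $\Psi_M$ be the family of nonempty subsets of $\mathcal Z$ with at most $M$ elements, and let $\Psi_M(X)$ consist of those contained in $X$. The population size is $M$, and quality is compared with that of the best $m$ solutions. Usually $M=m$.

*Definition 2.1 (see [19]):* A *refinement* is a preorder $\succcurlyeq$ on $\Psi_M$ such that $A\succ_{\rm par}B$ implies $A\succ B$. A set $A\in\Psi_M(X)$ is *optimal* in $X$ if no $B\in\Psi_M(X)$ satisfies $B\succ A$.

A refinement may depend on all parameters and on the indicator of interest, including its reference points. It may not depend on the unknown problem $X$.

### B. Stable Sets

*Definition 2.2:* Let $A\in\Psi_M(X)$. A *$k$-neighbor* of $A$ is a set $B\in\Psi_M(X)$ with $|B\setminus A|\le k$. A *climb* is a sequence of sets in which each is a $k$-neighbor of its predecessor and is at least as good under $\succcurlyeq$.

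1) $A$ is *$k$-stable* in $X$ if no climb leads from $A$ to a strictly better set.
2) $A$ is *$k$-isolated* in $X$ if its only $k$-neighbor $B$ with $B\succcurlyeq A$ is $A$ itself.
3) The relation is *$k$-greedy* if, in every problem, every set is the start of a climb to an optimal set.

Optimal sets and isolated sets are stable. A relation is $k$-greedy exactly if all its $k$-stable sets are optimal. Our guarantees apply to all stable sets. Our lower bounds produce isolated sets, which a hill climber cannot leave even by crossing plateaus.

### C. Quality Indicators

For a nonempty finite reference set $R$, the hypervolume and epsilon indicators are

$$H_R(A)=\operatorname{vol}\{z: r\le z\le a\text{ for some }r\in R,\ a\in A\},$$

$$E_R(A)=\max_{r\in R}\,\min_{a\in A}\,\max_{i}\,(r_i-a_i).$$

We write $H$ for $H_{\{0\}}$. Smaller values are better for $E_R$, and larger values are better for all other indicators. A star, as in $H^*(X)$, denotes the best value on $\Psi_m(X)$.

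An indicator $I$ is *monotone submodular* if $I(\emptyset)=0$, if $A\succcurlyeq_{\rm par}B$ implies $I(A)\ge I(B)$, and if the gain from adding a vector does not increase as the set grows. Examples are $H_R$, weighted hypervolumes, and the sums of projected measures characterized in [18].

We use one standard inequality. Let $I$ be submodular and monotone under inclusion. Let $K$ be a random sublist of a list $O$ that contains each entry with probability at least $\alpha$. Then, for every set $P$,

$$\mathbb E\,I(P\cup K)-I(P)\ge\alpha\,\big(I(P\cup O)-I(P)\big).\tag{1}$$

Indeed, if the entries are added in order, the gain of an entry within $K$ is at least its nonnegative gain within $O$.

## III. Design of Convergent Preference Relations

### A. Refinement Through Plans

A set will be judged first by the best list of targets that it dominates. The remaining ties must then be broken so that the order becomes strictly Pareto compliant without acquiring local optima.

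*Definition 3.1:* A *planner* is a totally ordered family of lists, called *plans*, each with at most $M$ entries from $\mathcal Z$. For every problem $X$, the plans with all entries in $\downarrow\!X$ must have a greatest element $\pi(X)$. The planner is *$k$-local* if, whenever $\emptyset\ne A\subseteq X$ and $\pi(A)\ne\pi(X)$, some $K\subseteq X$ with $|K|\le k$ satisfies $\pi(A\cup K)\ne\pi(A)$.

For $k=1$, this is the locality axiom of LP-type problems [16].

Given a planner and a problem $X$, choose $a_1,\dots,a_M$ in turn. In step $j$, let $D_j$ be the region weakly dominated by the vectors chosen so far.

1) If some entry of $\pi(X)$ lies outside $D_j$, let $p$ be the first one, and call a vector $z$ *eligible* if $z\ge p$. Otherwise, call $z$ eligible if $z\notin D_j$.
2) Let $a_j$ be the lexicographically largest eligible member of $X$. If there is none, let $a_j=\bot$, a symbol ranked below all vectors.

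The *key* of $X$ is $\kappa(X)=(\pi(X),a_1,\dots,a_M)$. The *core* $C(X)\in\Psi_M(X)$ is the set of those $a_j$ that differ from $\bot$. Keys are compared lexicographically, and the induced relation is

$$A\succcurlyeq B\ :\Leftrightarrow\ \kappa(A)\ge\kappa(B).$$

*Theorem 3.2:* The relation induced by a planner is a total refinement on $\Psi_M$. If $A$ is $k$-stable in $X$, then $\pi(A\cup K)=\pi(A)$ for all $K\subseteq X$ with $|K|\le k$. If the planner is $k$-local, then the relation is $k$-greedy, and every optimal set weakly dominates all entries of $\pi(X)$.

*Proof:* The eligible vectors form an upward closed set that avoids $D_j$ and depends only on the earlier components of the key. Hence the chosen vectors are distinct nondominated members of $X$, and $\bot$ occurs only after all nondominated members have been chosen. Three facts follow.

First, $X\succcurlyeq_{\rm par}Y$ implies $\kappa(X)\ge\kappa(Y)$. Indeed, $\pi(X)\ge\pi(Y)$. If the keys agree before step $j$, then any eligible member of $Y$ is weakly dominated by an eligible member of $X$.

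Second, $\kappa(C(X))=\kappa(X)$. Each step covers a further entry of $\pi(X)$ until all are covered, so $\pi(C(X))=\pi(X)$. The same $a_j$ are then chosen again.

Third, for $A\in\Psi_M$, the core contains all nondominated members of $A$. Members of $\Psi_M$ with equal keys therefore weakly dominate each other. Together with the first fact, this shows that the relation is a total refinement.

For $K\subseteq X$ with $|K|\le k$, the set $C(A\cup K)$ is a $k$-neighbor of $A$ with key $\kappa(A\cup K)\ge\kappa(A)$. Thus a stable $A$ satisfies $\kappa(A\cup K)=\kappa(A)$, which proves the second claim.

Now let the planner be $k$-local and let $A$ be stable. Then $\pi(A)=\pi(X)$. If $\kappa(A)$ and $\kappa(X)$ first differed in step $j$, adding the vector $a_j$ of $X$ to $A$ would raise the key. Hence $\kappa(A)=\kappa(X)$. This is the largest key in $\Psi_M(X)$, so $A$ is optimal, and it weakly dominates the entries of $\pi(X)$. ■

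The core $C(A\cup K)$ can be filled up with members of $A$ without changing its key. The theorem therefore also holds for the exchanges in [19], which keep the population size fixed.

### B. Sequential Planners

*Definition 3.3:* Fix block sizes $k_1,\dots,k_q\le k$ with sum $M$. The plans of a *sequential planner* are all lists $(K_1,\dots,K_q)$ with $K_j\in\mathcal Z^{k_j}$. Block $j$ has a real *score*, which may depend on the earlier blocks in any way and is nondecreasing in each vector of $K_j$. Two plans are compared at the first block in which they differ, first by its score and then lexicographically by its coordinates.

*Lemma 3.4:* A sequential planner is a $k$-local planner. Its plan $\pi(X)$ is obtained by repeatedly choosing the best block of members of $X$, with repetitions allowed.

*Proof:* Replacing an entry of a block by a member of $X$ that dominates it does not lower the score and raises the block lexicographically. This proves the description of $\pi(X)$. If $A\subseteq X$ and $\pi(A)$ first differs from $\pi(X)$ in block $j$, then adding block $j$ of $\pi(X)$ to $A$ makes a better plan available. ■

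A related consistency property of the greedy algorithm is used for distributed optimization in [2].

**Algorithm 1** Hill Climber for a Planner

```
1: choose any nonempty initial set A ⊆ X with |A| ≤ M
2: loop
3:     generate a set K ⊆ X of at most k offspring
4:     A ← C(A ∪ K)
```

*Theorem 3.5:* Consider a sequential planner with $q$ blocks. Suppose that in each generation, whatever the past, the offspring include any prescribed set of at most $k$ members of $X$ with probability at least $p>0$. Then Algorithm 1 reaches an optimal set within $(q+M)/p$ generations in expectation.

*Proof:* Regard a key as a list of $q$ blocks followed by $a_1,\dots,a_M$. Keys never decrease during the run and never exceed $\kappa(X)$. Their common prefix with $\kappa(X)$ therefore never shrinks. It grows whenever the offspring include the next component of $\kappa(X)$, and it can grow at most $q+M$ times. ■

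For $k=1$ and uniform sampling from $X$, the bound is $2M|X|$.

### C. Submodular Indicators

*Theorem 3.6:* Let $1\le k\le m$, and let $I$ be monotone submodular. There is a $k$-greedy total refinement on $\Psi_m$ whose optimal sets satisfy $I(A)\ge\rho(m,k)\,I^*(X)$ in every problem $X$.

*Proof:* Use $\lfloor m/k\rfloor$ blocks of size $k$ and, if needed, one of size $m\bmod k$. The score of a block $K$ is $I(P\cup K)$, where $P$ is the union of the earlier blocks.

The analysis is that of [15]. Apply (1) to a list of $m$ members of $X$ attaining $I^*(X)$ and a uniformly random sublist of size $k_j$. It shows that the best block reduces the gap $I^*(X)-I(P)$ to at most $1-k_j/m$ times its previous value. Hence $I(\pi(X))\ge\rho(m,k)I^*(X)$. Lemma 3.4 and Theorem 3.2 complete the proof. ■

Consider the counterexample to 1-greediness in [19], which in our orientation is $X=\{(9,1),(4,5),(5,4),(3,6)\}$ with $m=2$. The hypervolume order is stuck at $\{(9,1),(4,5)\}$, of volume 25. The new relation moves on to $\{(5,4),(9,1)\}$, of volume 24, and then to $\{(5,4),(3,6)\}$, of volume 26. Both steps are strict improvements in that relation.

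Computing the hypervolume is #P-hard [4], and sampling is a common remedy [1]. Here sampling preserves transitivity, Pareto compliance, and convergence exactly.

*Corollary 3.7:* For all $n$, $m$, and $0<\varepsilon<1$, there is a 1-greedy total refinement on $\Psi_m$ whose optimal sets satisfy $H(A)\ge(1-1/e-\varepsilon)H^*(X)$ in every problem. Given a sample that is fixed once, a comparison takes $\operatorname{poly}(n,m,1/\varepsilon)$ arithmetic operations.

*Proof:* Unions of at most $m$ boxes anchored at the origin cut out at most $(s+2)^{nm}$ subsets of any $s$ points. By the Vapnik–Chervonenkis inequality [6, Th. 12.5], a uniform sample $\Xi$ of $s$ points in $(0,1]^n$ estimates the volumes of all these unions within the unit cube to an error of at most $\eta$, except with probability $8(s+2)^{nm}e^{-s\eta^2/32}$. Fix such a sample of polynomial size for $\eta=\varepsilon/(2m)$.

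Use $m$ blocks of size one. After the vectors in $P$, give $x$ the score

$$x_1\cdots x_n\cdot\frac{|\{\xi\in\Xi:(\xi_1x_1,\dots,\xi_nx_n)\notin{\downarrow\!P}\}|}{s}.$$

It is nondecreasing in $x$. For $x\in X$, it differs from $H(P\cup\{x\})-H(P)$ by at most $\eta H^*(X)$. The gaps $G_j$ to the optimum thus satisfy $G_j\le(1-1/m)G_{j-1}+2\eta H^*(X)$, which gives $G_m\le(1/e+\varepsilon)H^*(X)$. ■

### D. The Epsilon Indicator

The epsilon indicator is a worst case over the reference points, so the above argument does not apply. Its optimal value can nevertheless be matched by a larger population.

*Theorem 3.8:* Let $1\le k<m$, $|R|=N$, $q=\lfloor\ln N/\ln\frac m{m-k}\rfloor+1$, and $M=qk$. There is a $k$-greedy total refinement on $\Psi_M$ whose optimal sets satisfy $E_R(A)\le E_R^*(X)$ in every problem.

*Proof:* Use $q$ blocks of size $k$, and put $R_0=R$. The distance of $r$ from a block $K$ is $\min_{a\in K}\max_i(r_i-a_i)$. Block $j$ *serves* the $\lceil k|R_{j-1}|/m\rceil$ members of $R_{j-1}$ with the smallest distances, ties being broken in a fixed order. The unserved members form $R_j$. The score is the negative of the largest distance served, or zero if $R_{j-1}$ is empty. It is nondecreasing in each vector of the block.

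Assign each member of $R_{j-1}$ to its closest solution in a list of $m$ members of $X$ attaining $E_R^*(X)$. The $k$ most heavily used entries receive at least a fraction $k/m$ of $R_{j-1}$. Hence the best block serves its reference points at distance at most $E_R^*(X)$. Since $|R_q|\le(1-k/m)^qN<1$, all reference points are served. Apply Lemma 3.4 and Theorem 3.2. ■

## IV. Limits of All Refinements

### A. Constructing Isolated Sets

Nothing is known about how an arbitrary refinement ranks incomparable sets. We therefore choose a family of poor sets and let the refinement select its favorite among them.

*Lemma 4.1:* Let $\succcurlyeq$ be a refinement on $\Psi_M$, let $U$ be a finite set of mutually incomparable vectors, and let $\emptyset\ne\mathcal A\subseteq\Psi_M(U)$. After an arbitrarily small upward perturbation of the vectors in $U$, there is an $A\in\mathcal A$ with the following property. If $A\subseteq X\subseteq U$ and all $k$-neighbors of $A$ in $X$ belong to $\mathcal A$, then $A$ is $k$-isolated in $X$.

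*Proof:* Replace each $u\in U$ by $u+t_u(1,\dots,1)$. Draw the $t_u$ independently and uniformly from more than $4^{|U|}$ positive values, all so small that the vectors stay incomparable.

Consider two different members $B,B'$ of $\Psi_M(U)$, say with $u\in B\setminus B'$, and fix all values except $t_u$. Raising $t_u$ strictly improves $B$ in the Pareto order and leaves $B'$ unchanged. By transitivity, at most one value makes the two sets equivalent. By the union bound, some perturbation leaves no two different sets equivalent.

Now let $A$ be a maximal element of $\mathcal A$. Any $B\in\mathcal A$ with $B\succcurlyeq A$ is equivalent to $A$, and hence equal to it. ■

Suppose that $U$ is divided into $T=M+1$ disjoint groups $O_1,\dots,O_T$. Call a set *scattered* if it has at most $k$ members in each group.

*Corollary 4.2:* After an arbitrarily small upward perturbation, there are a scattered set $A\in\Psi_M(U)$ and an index $t$ such that $A$ is $k$-isolated in $A\cup O_t$.

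*Proof:* Apply Lemma 4.1 to the scattered sets. Since $|A|<T$, some group $O_t$ is disjoint from $A$. Every $k$-neighbor of $A$ in $A\cup O_t$ is then scattered. ■

It remains to make each group good and each scattered set poor. We use independent partitions, as in Feige's partition systems [7]. Group $O_t$ consists of vectors $x_{t,1},\dots,x_{t,m}$, where $x_{t,i}$ represents the event $\omega_t=i$ for a uniformly random $\omega\in[m]^T$.

For a set $B$, write $b_t=|B\cap O_t|$. If $B$ is scattered and $|B|\le m$, then

$$1-\prod_t(1-b_t/m)\le\rho(m,k).\tag{2}$$

To see this, raise the $b_t$ within $[0,k]$ until their sum is $m$. If two of them lie strictly between $0$ and $k$, move a unit from the smaller to the larger. This does not increase the product. Repetition ends with at most one value strictly between $0$ and $k$, and then (2) is an equality.

### B. The Hypervolume Indicator

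*Theorem 4.3:* Let $1\le k<m\le M$.

1) For $n=2(M+1)$ and any $\delta>0$, there is a reference set $R$ with the following property. Every refinement on $\Psi_M$ has a problem $X$ and a $k$-isolated set $A$ such that all $B\subseteq A$ with $|B|\le m$ satisfy
$$H_R(B)\le(\rho(m,k)+\delta)\,H_R^*(X).$$
2) For $n=m^{M+1}$, the same holds for the single-reference indicator $H$, with $2/\sqrt m$ in place of $\delta$.

*Proof:* The indicators are continuous in the vectors. By Corollary 4.2, it suffices to construct incomparable vectors for which the value of any scattered set of size at most $m$, divided by the value of any group, is strictly below the stated factor.

1) For a large $L$ and $i\in[m]$, define the planar points $r_i=-(L^i,L^{-i})$ and $s_i=r_i/L$. Let $\Delta$ be the union of the rectangles $[r_i,0]$, and let $D_i=[r_i,s_i]$. The rectangle $[r_j,s_i]$ has positive width only if $j\ge i$, and positive height only if $j\le i$. Up to a null set, $D_i$ is therefore the part of $\Delta$ dominated by $s_i$.

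The $D_i$ have disjoint interiors and area $(1-1/L)^2$, and $\Delta$ has area at most $m$. Thus $p=\operatorname{vol}D_i/\operatorname{vol}\Delta$ satisfies $(1-1/L)^2\le pm\le1$.

Put $R=\{r_1,\dots,r_m\}^T$. Let $x_{t,i}$ have $s_i$ in its $t$th coordinate pair and zeros elsewhere. These vectors are mutually incomparable. Up to a null set, the region counted for $x_{t,i}$ is $\Delta^{t-1}\times D_i\times\Delta^{T-t}$. Consequently,

$$\frac{H_R(B)}{(\operatorname{vol}\Delta)^T}=1-\prod_t(1-pb_t).$$

By (2), this is at most $\rho(m,k)$ for the scattered sets in question. For a group, it is $pm\ge(1-1/L)^2$. A sufficiently large $L$ proves the claim.

2) As in [4], we encode sets by vectors with two coordinate values. Index the objectives by $\omega\in[m]^T$, and put $\sigma=1/\sqrt m$. Coordinate $\omega$ of $x_{t,i}$ is $1+\sigma m/n$ if $\omega_t=i$, and $1$ otherwise. Again the vectors are mutually incomparable.

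The box of $x_{t,i}$ consists of the unit cube, of $n/m$ slabs in which exactly one coordinate exceeds $1$, and of a remainder. Each slab has volume $\sigma m/n$, and the remainder has volume at most $e^\sigma-1-\sigma\le1/m$.

A group covers all $n$ slabs, so its volume is at least $1+\sqrt m$. By (2), a scattered set of size at most $m$ has volume at most $2+\rho(m,k)\sqrt m$. The quotient is below $\rho(m,k)+2/\sqrt m$. ■

For $M=m$, Theorems 3.6 and 4.3 identify $\rho(m,k)$ as the exact best ratio over all dimensions and reference sets. Requiring the relation to be total and $k$-greedy does not lower it.

The case $M>m$ bears on the closing question of [19] about populations of sets. Suppose that several sets of size $m$ are stored and recombined, that $k$ new solutions enter per step, and that changes to the pooled solutions are accepted according to a refinement. Then the worst-case ratio of the best stored set is still at most $\rho(m,k)$.

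### C. The Epsilon Indicator

*Theorem 4.4:* Let $1\le k<m$, and suppose that

$$N(1-k/m)^{M/k}\ge m(M+1).\tag{3}$$

There is a reference set $R$ of $N$ points in $\mathbb R^{N+2}$ such that every refinement on $\Psi_M$ has a problem $X$ and a $k$-isolated set $A$ with $E_R(A)\ge1/2$ and $E_R^*(X)\le0$.

*Proof:* Let $R$ consist of the first $N$ unit vectors. Draw $\omega^1,\dots,\omega^N\in[m]^T$ independently and uniformly. For $j\le N$, coordinate $j$ of $x_{t,i}$ is $1$ if $\omega^j_t=i$, and $0$ otherwise. The last two coordinates are $(v,mT-v)$ with $v=(t-1)m+i$, which makes the vectors incomparable.

A set has value $0$ if each coordinate $j\le N$ equals $1$ in one of its members, and value $1$ otherwise. Every group has value $0$. A fixed scattered set of size at most $M$ misses coordinate $j$ with probability

$$\prod_t(1-b_t/m)\ge(1-k/m)^{M/k},$$

by concavity of $b\mapsto\ln(1-b/m)$ on $[0,k]$. By (3), it has value $0$ with probability at most $e^{-mT}$. There are at most $2^{mT}$ such sets, so for some draw they all have value $1$. Fix this draw and apply Corollary 4.2. ■

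*Corollary 4.5:* Fix $1\le k<m$. Let $M^*(N)$ be the least $M$ such that, in every dimension and for every reference set of $N$ points, some refinement on $\Psi_M$ guarantees $E_R(A)\le E_R^*(X)$ for all $k$-stable sets in all problems. As $N\to\infty$,

$$M^*(N)=\frac{k\ln N}{\ln\frac m{m-k}}+O(\ln\ln N).$$

*Proof:* Theorem 3.8 gives the upper bound, and in particular $M^*(N)=O(\ln N)$. Inequality (3) must fail for $M=M^*(N)$, which gives the lower bound. ■

## V. A Fixed Number of Objectives

The constructions of Section IV need many objectives. We now fix $n$ and consider the ordinary hypervolume $H$. For each $k$, some loss remains however large the population is.

*Theorem 5.1:* Let $n\ge2$, $k\ge1$, $d=\lfloor n/2\rfloor$, and $\eta=k^{-1/d}$. For all sufficiently large $m$, every refinement on $\Psi_m$ has a problem $X$ and a $k$-isolated set $A$ with

$$H(A)\le\big(1-2^{-17}\,\eta\max\{\eta,1/d\}\big)H^*(X).$$

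For two objectives, the loss has order at least $1/k$. This was known for algorithms that never decrease the hypervolume [5], [17], and it now holds for every refinement. Conversely, the loss can be made small with a number of offspring that does not depend on $m$.

*Theorem 5.2:* Let $0<\varepsilon<1$ and $k\ge(8n/\varepsilon)^{6n}$. For every $m$, the following exist on $\Psi_m$:

1) a total refinement whose $k$-stable sets satisfy $H(A)\ge(1-\varepsilon)H^*(X)$ in every problem;
2) a family of $O((n/\varepsilon)^3)$ total refinements, each $k$-greedy, such that in every problem the hypervolume of their optimal sets, averaged over the family, is at least $(1-\varepsilon)H^*(X)$.

Both proofs are in the Appendix. Let $k^*(n,\varepsilon)$ be the least $k$ for which a refinement as in part 1) exists for every $m$. The two theorems give the following bounds directly.

*Corollary 5.3:* For $n\ge2$ and $0<\varepsilon<1$,

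$$(2^{-17}/\varepsilon)^{\lfloor n/2\rfloor/2}\le k^*(n,\varepsilon)\le\big\lceil(8n/\varepsilon)^{6n}\big\rceil.$$

In particular, $k^*(n,\varepsilon)=(1/\varepsilon)^{\Theta(n)}$ uniformly for $\varepsilon\le\min\{1/n,2^{-34}\}$.

## VI. Conclusion

The three questions of the introduction have the following answers for the hypervolume.

1) Totality, strict Pareto compliance, global convergence with one offspring, and a ratio of $1-1/e$ can be had together.
2) Over all dimensions and reference sets, the best ratio with $k$ offspring is exactly $\rho(m,k)$.
3) For a small prescribed loss with a single reference point, the number of offspring can be independent of the population size, but it must then be exponential in the number of objectives.

The lower bounds concern worst-case initial populations and elitist acceptance under a strict refinement. They do not cover weak refinements, whose plateaus may allow escapes, or algorithms that accept sets which are worse in their own order.

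Two further questions remain open. One is the exact exponent in Corollary 5.3. The other is whether the two parts of Theorem 5.2 can be merged into a single $k$-greedy refinement that has ratio $1-\varepsilon$ on every problem, with $k$ independent of $m$.

## Appendix

*Proof of Theorem 5.1:* We interleave two lattices of solutions. One is slightly better, but mixtures of the two lose volume. Throughout, $o(m)$ refers to $m\to\infty$ with $n$ and $k$ fixed, uniformly over all sets and refinements.

*Step 1: The vectors.* Call $z\in\mathbb Z^d$ even or odd according to its coordinate sum. Take the largest lattice cube of even side with at most $2m$ points. Add $o(m)$ points to obtain a set $\Gamma$ with $m$ even and $m$ odd points. Only $o(m)$ of its points have a lattice neighbor outside $\Gamma$.

Put $\theta=1/(4d)$ and $\gamma=\eta/64$. Let $y(z)$ have the coordinate pairs $(\theta^{-z_i},\theta^{z_i})$ for $i\in[d]$, followed by a coordinate $1$ if $n$ is odd. Its box has volume $1$. For even $z$, put $x(z)=y(z)$. For odd $z$, obtain $x(z)$ by multiplying the first coordinate of $y(z)$ by $1+\gamma$. Since $(1+\gamma)\theta<1$, the vectors in $U=x(\Gamma)$ are mutually incomparable.

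For a finite set $Q$ of odd points, define

$$b(Q)=|\{(z,i): z\in Q,\ z+2e_i\notin Q\}|,$$

where $e_i$ is the $i$th unit vector.

*Step 2: Volumes.* Divide the $i$th coordinate quadrant into the rectangles

$$(\theta^{1-l_i},\theta^{-l_i}]\times(\theta^{u_i+1},\theta^{u_i}],\qquad l_i,u_i\in\mathbb Z.$$

Their products, with a further factor $(0,1]$ if $n$ is odd, will be called tiles. A tile lies in the box of $y(z)$ if $z$ belongs to the integer box $J=\prod_i[l_i,u_i]$, and is disjoint from it otherwise. Its volume, which we call the weight of $J$, is $w_0\,\theta^{\sum_i(u_i-l_i)}$, where $w_0=(1-\theta)^{2d}\ge1/2$. Thus $H(y(S))$ is the total weight of the integer boxes that meet $S$.

Let $H_0$ be $w_0m$ plus the total weight of the integer boxes that meet $\Gamma$ and are not singletons. Such a box meets both parity classes of $\Gamma$ unless it contains a boundary point of $\Gamma$. The boxes through any one point have total weight $1$. Hence the image under $y$ of either parity class has hypervolume $H_0-o(m)$.

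Stretching $y(z)$ to $x(z)$ for an odd $z$ adds at most $\gamma$ to any union of boxes. It adds $\gamma w_0/(1-\theta)\ge\gamma/2$ inside the tile with $l=z+e_1$ and $u=z$. No unstretched box meets this tile, and different $z$ give different tiles. Therefore

$$H(x(\Gamma_{\rm even}))\ge H_0-o(m),\qquad H(x(\Gamma_{\rm odd}))\ge H_0+\frac{\gamma m}2-o(m).\tag{4}$$

Now let $S\subseteq\Gamma$ have $m$ points and odd part $Q$. Let $N_0$ and $N_2$ count the lattice edges within $\Gamma$ that have zero and two endpoints in $S$. The degree sums of $S$ and $\Gamma\setminus S$ are both $2dm-o(m)$, so $|N_0-N_2|=o(m)$.

Each pair counted by $b(Q)$ gives a path $z,z+e_i,z+2e_i$ that starts in $S$ and ends outside it. One of its two edges has zero or two endpoints in $S$. These paths are edge-disjoint, and all but $o(m)$ of them lie in $\Gamma$. Hence $N_0\ge b(Q)/2-o(m)$.

Each edge counted by $N_0$ is an integer box of weight $w_0\theta\ge1/(8d)$ that contributes to $H_0$ and misses $S$. We obtain

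$$H(x(S))\le H_0-\frac{b(Q)}{16d}+\gamma|Q|+o(m).\tag{5}$$

The bound extends to $|S|<m$, because $S$ can be filled up with even points.

*Step 3: An isolated set.* Call two odd points *linked* if they differ by $\pm2e_i$ for some $i$. Then $b(Q)$ equals $d|Q|$ minus the number of links within $Q$, and exactly $2b(Q)$ links leave $Q$.

Let $K$ be a nonempty set of at most $k$ odd points, and let $p_i$ be the number of lines in direction $i$ that meet it. Each such line contains a last point of $K$, so $b(K)\ge\sum_ip_i$. The Loomis–Whitney inequality [14] states that $\prod_ip_i\ge|K|^{d-1}$. By the inequality of arithmetic and geometric means,

$$b(K)\ge d|K|^{1-1/d}\ge d\eta|K|.\tag{6}$$

Let $\mathcal A$ consist of the members of $\Psi_m(U)$ whose odd part $Q$ satisfies $b(Q')\ge d\eta|Q'|/2$ for every $Q'\subseteq Q$. It contains $x(\Gamma_{\rm even})$. Take $A\in\mathcal A$ from Lemma 4.1, with a perturbation that changes all hypervolumes by at most $1$. Let $Q$ be the odd part of $A$.

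Obtain $X$ from $U$ by deleting the odd points outside $Q$ that have more than $d\eta/2$ links to $Q$. With $\tau=\max\{1,d\eta/2\}$, the number $v$ of deleted points satisfies $v\le2b(Q)/\tau$.

Any subset of the odd part of a $k$-neighbor of $A$ in $X$ has the form $Q'\cup K$, where $Q'\subseteq Q$ and $K$ consists of at most $k$ undeleted points outside $Q$. By (6),

$$b(Q'\cup K)\ge b(Q')+b(K)-\frac{d\eta}2|K|\ge\frac{d\eta}2|Q'\cup K|.$$

All these neighbors belong to $\mathcal A$, so $A$ is $k$-isolated in $X$.

*Step 4: The loss.* Since $A\in\mathcal A$, we have $\gamma|Q|\le b(Q)/(32d)$. Every box has volume at most $2$. Hence (4) and (5) give

$$H^*(X)-H(A)\ge\frac{b(Q)}{32d}+\max\Big\{0,\frac{\gamma m}2-2v\Big\}-o(m).$$

If $v\le\gamma m/8$, the second term is at least $\eta m/256$. Otherwise $b(Q)\ge\tau\gamma m/16$, and the first term is at least $2^{-15}\tau\eta m/d$. In both cases the gap is at least $2^{-16}\eta\max\{\eta,1/d\}\,m-o(m)$. As $H^*(X)\le65m/64+1$, the theorem follows for large $m$. ■

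*Proof of Theorem 5.2:* We use the shifting technique [10] on a logarithmic grid, as Bringmann, Cabello, and Emmerich [3] did for offline subset selection. The additional task is to obtain planners that can be improved by bounded exchanges.

*Step 1: Rounding and truncation.* Put

$$h=\frac{\varepsilon}{4n},\qquad w=\Big\lceil\frac1h\ln\frac1h\Big\rceil,\qquad L=\Big\lceil\frac wh\Big\rceil,\qquad c=L^n.$$

Then $w\le h^{-2}$, $L\le2h^{-3}$, and $2c^2\le k$. Identify $z\in\mathbb Z^n$ with the vector $(e^{hz_1},\dots,e^{hz_n})$. For a finite set $S$ of grid points, let $F(S)$ be the volume of the union of the truncated boxes

$$\prod_i\big(e^{h(z_i-w)},e^{hz_i}\big],\qquad z\in S.$$

The function $F$ is submodular and monotone under inclusion. A point of $\downarrow\!S$ outside all truncated boxes lies in a copy of $\downarrow\!S$ shrunk by the factor $e^{-hw}\le h$ along one axis. Thus $(1-\varepsilon/4)H(S)\le F(S)\le H(S)$.

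Rounding a set down to the grid retains at least the fraction $e^{-hn}\ge1-\varepsilon/4$ of its hypervolume. Hence there is a set $O\subseteq{\downarrow\!X}$ of at most $m$ grid points with

$$F(O)\ge(1-\varepsilon/2)H^*(X).\tag{7}$$

*Step 2: The planners.* For $s\in\{0,\dots,L-1\}$, let the *wall* $W_s$ consist of the grid points with $(z_i-s)\bmod L<w$ for some $i$. Any given point belongs to $W_s$ for at most a fraction $nw/L\le\varepsilon/4$ of the shifts. The points off the wall form cubical *cells* with at most $c$ points each. Truncated boxes from different cells are disjoint.

Fix an enumeration $\nu:\mathbb Z^n\to\mathbb N$. A plan is a set of at most $m$ grid points, listed in this order. Plans are ranked lexicographically by

$$\Phi(S)=\Big(F(S),\ \sum_{z\in S}2^{-\nu(z)}\Big),$$

which has no ties. The planner $\pi$ allows all plans, and $\pi_s$ allows those that avoid $W_s$.

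Greatest plans exist. The truncated boxes of the grid points in $\downarrow\!X$ have a finite sum of volumes. Both components of $\Phi$ are therefore continuous on the allowed plans in $\downarrow\!X$, which form a compact family in the product topology.

*Step 3: Bounded exchanges.* Suppose that plans $S$ and $S'$ agree on $W_s$ and that $\Phi(S')>\Phi(S)$. We claim that some plan $S''\subseteq S\cup S'$ satisfies $\Phi(S'')>\Phi(S)$ and $|S''\setminus S|\le2c^2$.

For each cell in which the plans differ, record the change in the number of points, an integer in $[-c,c]$. Add dummy terms, all $+1$ or all $-1$, to make the sum zero. Split the terms into minimal nonempty groups with sum zero.

By a classical argument, each group has at most $2c$ terms. A group containing a zero is a singleton. In any other group, order the terms by taking a positive one when the running sum is at most zero, and a negative one otherwise. The running sums stay in $\{1-c,\dots,c\}$, and by minimality the sums before the successive terms are distinct.

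Changing $S$ to $S'$ in the cells of one group gives a set whose size lies between $|S|$ and $|S'|$. This is a plan with at most $2c^2$ new points. With the wall part fixed, $\Phi$ is additive over cells. The changes in $\Phi$ caused by the groups therefore sum to $\Phi(S')-\Phi(S)$, and one of them is lexicographically positive. This proves the claim.

If $S'\subseteq{\downarrow\!X}$, the new points of $S''$ are weakly dominated by a set of at most $k$ members of $X$.

*Step 4: Conclusion.* By Step 3, every $\pi_s$ is $k$-local, and so it induces a $k$-greedy total refinement. Its optimal sets have hypervolume at least $F(\pi_s(X))\ge F(O\setminus W_s)$. By (1), the average over $s$ is at least $(1-\varepsilon/4)F(O)$. Together with (7), this proves part 2).

For part 1), let $A$ be $k$-stable under the refinement induced by $\pi$, and put $S=\pi(A)$. By Theorem 3.2 and Step 3, no plan in $\downarrow\!X$ that agrees with $S$ on some wall has a larger value of $F$.

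Write $O$ as a list of $m$ entries, with repetitions if necessary. Choose $s$ uniformly, and then choose a uniformly random sublist of $m-|S\cap W_s|$ entries. Delete its points on $W_s$ and add $S\cap W_s$. The result is a plan in $\downarrow\!X$ that agrees with $S$ on $W_s$. Each entry of $O$ survives with probability at least $1-\varepsilon/4-\varepsilon/4$. By (1) and (7),

$$H(A)\ge F(S)\ge(1-\varepsilon/2)F(O)\ge(1-\varepsilon)H^*(X).\qquad■$$
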